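# How Many Saddle Points Are Needed for Feature Selection in SVM Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goncharov, Muchnik and Shvartser replace SVM feature selection, in which each chosen feature costs $A$, by one saddle point problem. For $l$ training objects this underestimates the optimum by at most $(l-1)A$. We determine how far the error can be reduced by solving many such problems, on arbitrary convex sets that together cover all feature subsets. For fixed $l\ge3$, fixed non-integer $E\in(0,l-1)$ and $n$ features, the worst-case number of problems needed for error $EA$ is $\Theta(n^{\lfloor l-1-E\rfloor})$. For zero error it is at least $2^{\lfloor\sqrt{n-2}\rfloor}$, already with three objects. The lower bounds use no complexity assumption, and they apply to branch-and-bound and cutting-plane methods built on this relaxation. The upper bound asserts the existence of a cover and is not a bound on running time.

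## 1 Introduction

This work concerns the saddle point SVM of [1]. That method relaxes the Boolean choice of features to a cube and divides the features into deleted, selected and weighted ones. When weighted features are present, the saddle value may lie below the optimum of the original discrete problem.

The natural remedy is to split the cube and solve a saddle point problem on each part. We ask how many parts are needed if they may be chosen with full knowledge of the data. For a fixed number of objects and many features, each factor of $n$ in the number of parts reduces the worst-case error by the price of exactly one feature. Any positive error can be reached with polynomially many parts, but zero error cannot.

In section 2 we recall the problem and estimate the error of one saddle point. In section 3 we define certificates and discuss earlier work. Section 4 contains two examples that give the lower bounds. Section 5 constructs certificates of the optimal order, using a rounding lemma proved in the Appendix. Section 6 describes the limits of the results.

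## 2 Feature Selection and Its Saddle Point

Let $\{x_i,y_i\}$, $x_i\in R^n$, $y_i\in\{1,-1\}$, $i=1,\dots,l$, be a learning sample. We assume that $l\ge3$ and that both classes occur. Feature $j$ is represented by $g_j=(y_ix_i^j)_{i=1}^l\in R^l$, and $\mathbf 1\in R^l$ is the vector of ones. For $A,C>0$, the feature selection problem (4) of [1] is

$$\Psi=\min_w\Big(\tfrac12\|w\|^2+H\Big(\sum_jw_jg_j\Big)+A|\operatorname{supp}w|\Big),\tag{1}$$

where $H(v)=\min_b C\sum_i\max(0,1-v_i-by_i)$. By linear programming duality,

$$H(v)=\max_{\lambda\in\Lambda}\langle\lambda,\mathbf 1-v\rangle,\qquad\Lambda=\{\lambda:\langle\lambda,y\rangle=0,\ 0\le\lambda_i\le C\}.\tag{2}$$

We write $u\equiv v$ if $u-v$ is a multiple of $y$. Neither $H$ nor pairing with $\lambda\in\Lambda$ distinguishes such vectors.

On $Z\times\Lambda$, where $Z=[0,1]^n$, define

$$L(z,\lambda)=\langle\mathbf 1,\lambda\rangle-\tfrac12\sum_jz_j\langle g_j,\lambda\rangle^2+A\sum_jz_j,\qquad\psi(z)=\max_{\lambda\in\Lambda}L(z,\lambda).$$

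We identify a set of features $Q$ with its indicator vector. By SVM duality $\Psi=\min_Q\psi(Q)$. The method of [1] finds a saddle point $(z^*,\lambda^*)$ of $L$.

A coordinate $z_j$ is *fractional* if $0<z_j<1$. For $z\in Z$ and $u\in R^n$, substituting $w_j=z_ju_j$ in (1) and using $z_j^2\le z_j$ gives

$$\Psi\le\tfrac12\sum_jz_ju_j^2+H\Big(\sum_jz_ju_jg_j\Big)+A\sum_jz_j+A\sum_{0<z_j<1}(1-z_j).\tag{3}$$

**Lemma 1.** *Let $\lambda$ maximize $L(z,\cdot)$ on $\Lambda$. Put*

$$\omega_j=\langle g_j,\lambda\rangle,\qquad v=\sum_jz_j\omega_jg_j,\qquad S=\sum_jz_j\omega_j^2,\qquad T=\langle\mathbf 1,\lambda\rangle.$$

*Then*

$$S=\langle\lambda,v\rangle,\qquad H(v)=\langle\lambda,\mathbf 1-v\rangle=T-S,\qquad\psi(z)=\tfrac12S+H(v)+A\sum_jz_j.\tag{4}$$

*For every $\lambda^\circ\in\Lambda$, with $\omega_j^\circ=\langle g_j,\lambda^\circ\rangle$,*

$$\psi(z)-L(z,\lambda^\circ)\ge\tfrac12\sum_jz_j(\omega_j-\omega_j^\circ)^2.\tag{5}$$

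**Proof.** The gradient of $L(z,\cdot)$ at $\lambda$ is $\mathbf 1-v$. Hence $\lambda$ attains the maximum in (2), which gives (4). Expanding the quadratic function $L(z,\cdot)$ at $\lambda$ gives (5), since the linear term is nonpositive on $\Lambda$. □

We use the following standard fact. At a vertex of a polytope cut out of a cube by linear equations, the columns of the fractional coordinates are linearly independent.

**Proposition 1.** *For every $z\in Z$ we have $L(z,\lambda^*)\ge\Psi-(l-1)A$.*

**Proof.** Apply Lemma 1 at the saddle point. Since $z^*$ minimizes $L(\cdot,\lambda^*)$, its fractional coordinates satisfy $\omega_j^2=2A$. Vary only these coordinates, keeping $v$ fixed modulo $y$. This imposes $l-1$ equations, so we can reach a point with at most $l-1$ fractional coordinates.

The quantity $S=\langle\lambda^*,v\rangle$ is unchanged. Because the varied coordinates have $\omega_j^2=2A$, so is $\sum_jz_j$. Now (3) with $u=\omega$, together with (4), gives $\Psi\le L(z^*,\lambda^*)+(l-1)A$. Finally, $L(z^*,\lambda^*)\le L(z,\lambda^*)$ for all $z\in Z$. □

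## 3 Certificates for Feature Selection

The relaxation of [1] is now called the Boolean or perspective relaxation [2]. Proposition 1 is essentially known: Askari, d'Aspremont and El Ghaoui [3, Corollary 3.1] bound the error by $(r+1)A$ for any convex loss and data of rank $r$. Theirs is the closest earlier result, and it concerns one relaxation. Exact methods use many, through cutting planes [4] or branching [5]. Lower bounds for general branching in linear integer programs appear in [6]. NP-hardness of cardinality-constrained ridge regression at fixed rank at least two is proved in [7]. I know of no earlier result that determines the number of relaxations as a function of the error.

**Definition 1.** A vector $\lambda\in\Lambda$ *serves* a set $Q$ with error $E$ if

$$L(Q,\lambda)\ge\Psi-EA.$$

A *certificate* with error $E$ is a subset of $\Lambda$ that contains such a vector for every $Q$. Let $N(n,l,E)$ be the least size of a certificate, maximized over all $A,C>0$ and all samples with $l$ objects and $n$ features.

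**Proposition 2.** *A certificate with error $E$ and at most $N$ vectors exists if and only if $\{0,1\}^n$ can be covered by at most $N$ compact convex subsets of $Z$, on each of which the saddle value of $L$ is at least $\Psi-EA$.*

**Proof.** Given a cover, take the $\lambda$-component of a saddle point on each set. Given a certificate, take the nonempty sets $\{z\in Z:L(z,\lambda)\ge\Psi-EA\}$. □

Consider a branch-and-bound method that bounds its nodes by minimizing $\psi$. When it proves a solution optimal within $EA$, its leaves form such a cover. This holds for any branching rule and any valid cuts in the variables $z$. Likewise, a cutting-plane method with cuts $L(\cdot,\lambda)$, as in [4], stops only when its dual vectors form a certificate. Lower bounds on $N$ therefore bound the number of leaves and the number of cuts.

Proposition 1 says that $N(n,l,l-1)=1$.

## 4 Lower Bounds

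### 4.1 Positive Error

**Theorem 1.** *Let $0\le s\le l-2$ be an integer, $n\ge l-1$ and $0\le E<l-1-s$. Then*

$$N(n,l,E)\ge\binom ns\Big/\binom{l-2}s.$$

*Samples requiring this many vectors exist for every $A>0$ and $C\ge2A$.*

**Example 1.** *Take $y_i=(-1)^i$ and $x_i^j=M\,i^{\,j}$, where $M>0$ is large. The features are powers of one variable, and the classes alternate along it.*

**Proof of Theorem 1.** A classifier using $Q$ is a polynomial in $i$ with at most $|Q|+1$ terms. If it is nonzero, Descartes' rule gives it at most $|Q|$ positive roots.

Suppose that it has nonpositive margin on $p$ objects. Deleting one term of a sign sequence destroys at most two sign changes. The remaining objects therefore force $|Q|\ge l-1-2p$. The loss is at least $Cp\ge2Ap$, so

$$\Psi\ge(l-1)A.$$

Descartes' rule also shows that any $l-1$ powers, together with the constant, interpolate arbitrary values at $1,\dots,l$. Thus for every $Q$ with $|Q|=l-1$ there are coefficients $w_j$, independent of $M$, such that $\mathbf 1\equiv M^{-1}\sum_{j\in Q}w_jg_j$. Let $K$ be the largest value of $\sum_j|w_j|$ over these sets. For $\lambda\in\Lambda$, write $T=\langle\mathbf 1,\lambda\rangle$ and $\omega_j=\langle g_j,\lambda\rangle$. Then

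$$T\le\frac KM\max_{j\in Q}|\omega_j|\qquad\text{whenever }|Q|=l-1.\tag{6}$$

Put $\theta=(l-1-s-E)A>0$ and choose $M$ with $2K^2/M^2\le\theta$. If $\lambda$ serves a set $Q'$ of size $s$, then

$$T-\tfrac12\sum_{j\in Q'}\omega_j^2\ge\theta.$$

Hence $T\ge\theta$, and $\omega_j^2<2T$ for all $j\in Q'$.

At most $l-2$ features can satisfy $\omega_j^2<2T$, since otherwise (6) gives $T<2K^2/M^2\le\theta$. So one vector serves at most $\binom{l-2}s$ of the $\binom ns$ sets of size $s$. □

**Remark 1.** *Proposition 1 is sharp for $n\ge l-1$. Let $E<l-1$ and take $s=0$ above. A vector serving the empty set has $T\ge\theta$. By (6), some feature $j$ satisfies $L(\{j\},\lambda)\le A+T-M^2T^2/(2K^2)$. For large $M$ this is negative for all $T\ge\theta$, so the same vector does not serve $\{j\}$.*

### 4.2 Zero Error

The next proof uses the familiar midpoint argument for convex covers [6, 8]. The encoding of a square by a linear form follows an idea of Pardalos and Vavasis [9].

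**Theorem 2.** *For $l\ge3$ and $n\ge3$ we have $N(n,l,0)\ge2^{\lfloor\sqrt{n-2}\rfloor}$.*

**Proof.** Let $k=\lfloor\sqrt{n-2}\rfloor$. We first construct a convex quadratic function and then realize it by a sample.

Let $\zeta\in[0,1]^{k^2}$ consist of coordinates $u_a$, $1\le a\le k$, and $u_{ab},r_{ab}$, $1\le a<b\le k$. Number the pairs by distinct positive integers $\nu(a,b)$, and define the linear forms

$$X=\sum_a2^{a-1}u_a,\qquad Y=\sum_a4^{a-1}u_a+\sum_{a<b}2^{a+b-1}u_{ab},$$

$$R=\sum_{a<b}4^{\nu(a,b)}(u_a+u_b-2u_{ab}-r_{ab}).$$

At a Boolean point each bracket is an integer of absolute value at most 3. So $R=0$ exactly when all brackets vanish, and then $u_{ab}=u_au_b$ and $Y=X^2$. Call these Boolean points *good*. There is one for each value $X=0,\dots,2^k-1$.

Put

$$f(\zeta)=\tfrac14\Big(\sum_j\zeta_j\Big)^2+4k^4\big[(2^{k+1}R+X)^2-Y\big].$$

The square bracket is zero at good points. It is positive at other Boolean points, because $0\le X<2^k$ and $Y<4^k$. At the midpoint of two distinct good points it equals $-(X-X')^2/4\le-1/4$. Consequently

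$$f\ge0\text{ at Boolean points},\qquad f\le-\tfrac34k^4\text{ at these midpoints}.\tag{7}$$

For suitable vectors $a,d$ we can write $f(\zeta)=\frac14(\sum_j\zeta_j)^2+\frac14\langle a,\zeta\rangle^2-\langle d,\zeta\rangle$.

Now let objects 1 and 2 have class $+1$, and let the other objects be zero vectors of class $-1$. Describe a feature by a pair $(\alpha,\beta)$, meaning that its values on objects 1 and 2 are $\alpha+\beta$ and $\alpha-\beta$. For small $t>0$ take $A=t^2/2$, $C=2$ and the following features:

- two *heavy* features, $(1,1)$ and $(1,-1)$;
- one feature $t(1+t^2d_j,\ a_j)$ for each coordinate $\zeta_j$;
- zero features to bring the total to $n$.

The zero features do not affect $\Psi$, and we ignore them.

Put $p=\lambda_1+\lambda_2$ and $q=\lambda_1-\lambda_2$. The pairs $(p,q)$ arising from $\Lambda$ include a neighborhood of $(1,0)$. When both heavy features have weight 1,

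$$L=2p-p^2-q^2+t^2+\frac{t^2}2\sum_j\zeta_j\Big[1-\big((1+t^2d_j)p+a_jq\big)^2\Big].$$

Uniformly in $\zeta$, this quadratic function has at $(1,0)$:

- value $1+t^2-t^4\langle d,\zeta\rangle+O(t^6)$;
- gradient $-t^2\big(\sum_j\zeta_j,\ \langle a,\zeta\rangle\big)+O(t^4)$;
- Hessian $-2I+O(t^2)$.

Its maximizer lies within $O(t^2)$ of $(1,0)$ and is feasible. Hence

$$\psi=1+t^2+t^4f(\zeta)+O(t^6).$$

A set that omits a heavy feature has $L\ge3/2-O(t^4)$ at $(1,0)$. By (7), therefore, $\Psi\ge1+t^2-O(t^6)$. For small $t$, (7) also gives $\psi<\Psi$ at the midpoint of any two distinct good points, taken with both heavy features.

If one vector served both points with zero error, affinity of $L$ in $z$ would give $\psi\ge\Psi$ at their midpoint. So the $2^k$ good points need distinct vectors. □

**Remark 2.** *Both examples survive small changes of the data and of $A$. Indeed, $\Lambda$ is compact, so the least error achievable with a given number of vectors depends continuously on them.*

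## 5 Construction of Certificates

We now show that the exponent in Theorem 1 cannot be increased.

**Theorem 3.** *There is an absolute constant $c$ such that, for every integer $0\le s\le l-2$ and every $0<\varepsilon\le1$,*

$$N(n,l,\ l-2-s+\varepsilon)\le2^{(l/\varepsilon)^{c(s+1)}}\,n^s.$$

Theorems 1 and 3 together give the main result.

**Corollary 1.** *For fixed $l\ge3$ and fixed non-integer $E\in(0,l-1)$,*

$$N(n,l,E)=\Theta\big(n^{\lfloor l-1-E\rfloor}\big).$$

The substitution $\lambda\to A\lambda$ divides the problem by $A$, after rescaling the data and $C$. We may thus assume $A=1$. Put

$$e=l-2-s,\qquad\delta=\frac{\varepsilon}{1000\,l^3},\qquad\eta=\frac{\delta^3}2.$$

We first cover the Boolean points by $O(n^s)$ cells. Within each cell we then raise the lower bound in steps of $\eta$, using a number of vectors independent of $n$.

### 5.1 Cells and Groups

Fix a linear map $R^l\to R^{l-2}$ whose kernel is spanned by $\mathbf 1$ and $y$. Let $\bar g_j$ be the image of $g_j$.

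Choose a nonsingular $r\times r$ submatrix of $(\bar g_1,\dots,\bar g_n)$, with $0\le r\le s$, row set $I$ and column set $B$. Every column has a unique decomposition

$$\bar g_j=\sum_{b\in B}c_{jb}\,\bar g_b+h_j,\qquad h_j=0\text{ on the rows }I.\tag{8}$$

Let $J$ consist of the features with $\|c_j\|_\infty\le1$. If $r<s$, we require in addition that $h_j=0$. In both cases $B\subset J$, and the vectors $h_j$, $j\in J$, span a space of dimension at most $e$.

The *cell* of this submatrix is

$$P=\{z\in Z:\ z_j=1\text{ for }j\in B,\quad z_j=0\text{ for }j\notin J\}.$$

There are at most $2^{l-2}n^s$ cells, and every set $Q$ lies in one of them. To see this, let $r$ be the smaller of $s$ and the rank of $\{\bar g_j:j\in Q\}$. Among the $r\times r$ submatrices with columns in $Q$, take one of largest absolute determinant. This is the maximal-volume choice of [10]. Cramer's rule gives $\|c_j\|_\infty\le1$ for $j\in Q$. If $r<s$, the columns $B$ span all the columns $Q$, so $h_j=0$ for $j\in Q$.

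Now fix a cell and a vector $\lambda^\circ\in\Lambda$, and write $\omega_j^\circ=\langle g_j,\lambda^\circ\rangle$. Partition the box $[-1,1]^B\times[-5\sqrt l,5\sqrt l]$ into

$$m\le(1+2/\delta)^s\,(1+10\sqrt l/\delta)$$

parts of diameter at most $\delta$ in the maximum norm. A *group* consists of the features $j\in J\setminus B$ whose points $(c_j,\omega_j^\circ)$ lie in one part. Let $\sigma(z)\in R^m$ list the sums of $z$ over the groups.

**Lemma 2.** *Suppose that $z\in P$ satisfies the following conditions:*

1. *$z_j\in\{0,1\}$ whenever $|\omega_j^\circ|>5\sqrt l$;*
2. *$\sigma(z)$ is an integer vector;*
3. *$\psi(z)\le L(z,\lambda^\circ)+\eta$.*

*Then $\Psi\le\psi(z)+e+\varepsilon/2$.*

The proof is in the Appendix. Of the $l-1$ dimensions that cost a feature in Proposition 1, those spanned by $B$ are handled by adjusting the weights on $B$. One further dimension is handled by rescaling the classifier.

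### 5.2 Raising the Lower Bound

We need Doignon's theorem [11]: *if finitely many convex subsets of $R^m$ have no common integer point, then at most $2^m$ of them already have none.* Its use for optimality certificates is due to Basu, Conforti, Cornuéjols, Weismantel and Weltge [12]. The first step below is reduced-cost fixing, as in [13].

**Lemma 3.** *Fix a cell $P$, a vector $\lambda^\circ\in\Lambda$ and a number $\rho$ with*

$$\Psi-(l-1)\le\rho\le\Psi-e-\varepsilon/2-\eta.$$

*There is a set $\Gamma\subset\Lambda$ of at most $2^m$ vectors such that every $Q\in P$ with $L(Q,\lambda^\circ)\ge\rho$ satisfies at least one of the following:*

- *$Q$ is served with zero error by $\lambda^*$ or by $(\lambda^*+\lambda^\circ)/2$;*
- *$L(Q,\lambda)\ge\rho+\eta$ for some $\lambda\in\Gamma$.*

**Proof.** Put $\omega_j^*=\langle g_j,\lambda^*\rangle$ and $D=\{j:(\omega_j^*)^2>2l\}$. If $Q$ omits some $j\in D$, Proposition 1 gives

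$$L(Q,\lambda^*)=L(Q\cup\{j\},\lambda^*)+\tfrac12(\omega_j^*)^2-1\ge\Psi.$$

If $Q$ contains some $j\notin D$ with $|\omega_j^\circ|>5\sqrt l$, then $|\omega_j^\circ-\omega_j^*|>3\sqrt l$. Therefore

$$L\Big(Q,\frac{\lambda^*+\lambda^\circ}2\Big)=\frac{L(Q,\lambda^*)+L(Q,\lambda^\circ)}2+\frac18\sum_{i\in Q}(\omega_i^*-\omega_i^\circ)^2\ge\Psi.$$

All remaining sets lie in the polytope $P'$ of points $z\in P$ such that $L(z,\lambda^\circ)\ge\rho$ and $z$ agrees with the indicator of $D$ wherever $|\omega_j^\circ|>5\sqrt l$.

Every $z\in P'$ with integer $\sigma(z)$ has $\psi(z)\ge\rho+\eta$. Otherwise Lemma 2 would apply and give $\Psi<\rho+\eta+e+\varepsilon/2\le\Psi$.

For each of the finitely many integer points $\nu\in\sigma(P')$, apply the minimax theorem on the slice $\{z\in P':\sigma(z)=\nu\}$. It gives $\lambda_\nu\in\Lambda$ with $L(\cdot,\lambda_\nu)\ge\rho+\eta$ on the whole slice. The set

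$$K_\nu=\sigma\big(\{z\in P':L(z,\lambda_\nu)<\rho+\eta\}\big)$$

is convex, lies in $\sigma(P')$ and omits $\nu$. Hence the sets $K_\nu$ have no common integer point.

Select at most $2^m$ of them by Doignon's theorem, and let $\Gamma$ consist of the corresponding vectors. For $Q\in P'$, the integer point $\sigma(Q)$ lies outside some selected $K_\nu$. Thus $L(Q,\lambda_\nu)\ge\rho+\eta$. If $\sigma(P')$ has no integer point, take $\Gamma$ empty. □

**Proof of Theorem 3.** Fix a cell. Start with $\Gamma_0=\{\lambda^*\}$ and $\rho_0=\Psi-(l-1)$. As long as $\rho_i\le\Psi-e-\varepsilon/2-\eta$, apply Lemma 3 to each vector of $\Gamma_i$. Let $\Gamma_{i+1}$ be the union of the resulting sets, and put $\rho_{i+1}=\rho_i+\eta$.

By Proposition 1 and induction, each $Q$ in the cell either has $L(Q,\lambda)\ge\rho_i$ for some $\lambda\in\Gamma_i$, or is served with zero error by $\lambda^*$ or an earlier midpoint.

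The process stops after at most $l/\eta$ steps, at a level above $\Psi-e-\varepsilon$. Since $|\Gamma_i|\le2^{mi}$, it uses at most $2^{2+ml/\eta}$ vectors, including the midpoints. Multiplying by the number $2^{l-2}n^s$ of cells proves the theorem. □

## 6 Limits of the Results

The results describe samples with many more features than objects. Both examples use badly scaled data, and they say nothing about typical benchmarks. They do not restrict methods that replace $\psi$ by a stronger relaxation.

The constant in Theorem 3 is large, and I do not claim that its certificates can be found in time proportional to their size. For integer $E$ with $1\le E\le l-2$, the theorems place $N(n,l,E)$ between the orders $n^{l-2-E}$ and $n^{l-1-E}$. They do not decide these boundary cases.

## 7 Appendix: Proof of Lemma 2

Let $\lambda$ maximize $L(z,\cdot)$, and take $\omega_j,v,S,T$ from Lemma 1. By (4), $S\le T$. Put

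$$\tau=\varepsilon/l,\qquad\kappa=100\,l^2\delta=\tau/10.$$

**Case 1: $T\le\tau$.** The number $k=\sum_jz_j$ is an integer, and $k\ge r=|B|$. If $k=r$, then $z$ is Boolean and $\Psi\le\psi(z)$. So assume $k\ge r+1$.

By (8), the vectors $g_j$, $j\in J$, span a space of dimension at most $r+e+1$ modulo $y$. Take a basic solution $w$ of the problem of minimizing $\|w\|_1$ subject to $\sum_{j\in J}w_jg_j\equiv v$. It has at most $r+e+1$ nonzero coordinates, and

$$\|w\|_1\le\sum_jz_j|\omega_j|\le\sqrt{kS}\le\sqrt{k\tau}.$$

Hence $\Psi\le k\tau/2+H(v)+r+e+1$, whereas $\psi(z)\ge H(v)+k$. The difference decreases with $k$, so

$$\Psi-\psi(z)\le e+(r+1)\tau/2\le e+\varepsilon/2.$$

**Case 2: $T>\tau$.** We proceed in five steps.

*Step 1. Exceptional features.* By (5), $\sum_jz_j(\omega_j-\omega_j^\circ)^2\le\delta^3$. Let $X$ be the set of features that belong to a group and satisfy $|\omega_j-\omega_j^\circ|>\delta$. Then $\sum_Xz_j\le\delta$. Using $\omega_j^2\le2(\omega_j^\circ)^2+2(\omega_j-\omega_j^\circ)^2$, we get

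$$\xi:=\sum_Xz_j(1+\omega_j^2)\le\delta+50l\delta+2\delta^3\le51l\delta\le\kappa.$$

Let $R_p$ be group $p$ with the members of $X$ removed. The sum of $z$ over $R_p$ is an integer minus $\mu_p$, where $\mu_p\ge0$ and $\sum_p\mu_p\le\delta$.

On $R_p$ we have $|\omega_j|\le6\sqrt l$, and $\omega_j$ varies by at most $3\delta$. Therefore $\omega_jc_j$ varies by at most $9\sqrt l\,\delta$ in the maximum norm, and $\omega_j^2$ varies by at most $36\sqrt l\,\delta$.

*Step 2. Reducing the fractional coordinates.* From now on $\lambda$ and the numbers $\omega_j$ stay fixed. Vary the coordinates belonging to groups within $[0,1]$, keeping fixed:

- the sum over each $R_p$;
- the quantity $\sum_Xz_j(1+\omega_j^2)$;
- the vector $\sum_jz_j\omega_jg_j$ modulo $y$.

Let $z'$ be a vertex of this polytope. Pairing the last condition with $\lambda$ gives $\sum_jz_j'\omega_j^2=S$.

Let $f_p$ and $f_X$ count the fractional coordinates of $z'$ in $R_p$ and in $X$. There are $l$ equations besides the sums over the sets $R_p$, so

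$$f_X+\sum_p\max(f_p-1,0)\le l.$$

Let $U$ consist of the fractional coordinates that lie in $X$ or in a set $R_p$ with $f_p\ge2$. Then $|U|\le2l$.

Next vary only the coordinates in $U$. Keep fixed the sums over the sets $R_p$ and the vector $\sum_jz_j\omega_jh_j$, and minimize $\sum_Xz_j(1+\omega_j^2)$. Let $z''$ be an optimal vertex. The vector condition amounts to at most $e$ equations, so the new counts satisfy

$$f_X''+\sum_p\max(f_p''-1,0)\le e.$$

If $f_p''\ge1$, the fractional coordinates in $R_p$ have a positive sum congruent to $-\mu_p$ modulo 1. That sum is at least $1-\mu_p$. All coordinates outside the groups are Boolean. Consequently

$$\sum_{0<z_j''<1}(1-z_j'')\le e+\delta.\tag{9}$$

*Step 3. Estimating the displacement.* Put

$$\Delta=z''-z',\qquad a=\sum_j\Delta_j\omega_jc_j\in R^B,\qquad\gamma=\sum_j\Delta_j\omega_j^2.$$

The coordinates of $\Delta$ sum to zero on each $R_p$, and $\|\Delta\|_1\le2l$. Both $z'$ and $z''$ satisfy $\sum_Xz_j(1+\omega_j^2)\le\xi$. With Step 1 and $|\omega_j|\le(1+\omega_j^2)/2$, this gives

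$$\|a\|\le\sqrt l\,(18l^{3/2}\delta+\xi)\le\kappa,\qquad|\gamma|\le72l^{3/2}\delta+\xi\le\kappa.$$

Since $\sum_j\Delta_j\omega_jh_j=0$, decomposition (8) shows that for some real $\beta$

$$\sum_jz_j''\omega_jg_j\equiv v+\sum_{b\in B}a_bg_b+\beta\mathbf 1.\tag{10}$$

Pairing (10) with $\lambda$ yields $\gamma=\sum_Ba_b\omega_b+\beta T$. Moreover $\sum_B\omega_b^2\le S\le T$, because $z=1$ on $B$. Hence

$$|\beta|\sqrt T\le\frac\kappa{\sqrt T}+\kappa\le\frac{\sqrt\tau}5,\qquad|\beta|\le\frac15.\tag{11}$$

*Step 4. Correcting the classifier.* Set $a_j=0$ outside $B$, and define

$$u_j=\frac{\omega_j-a_j}{1+\beta},\qquad\hat v=\sum_jz_j''u_jg_j.$$

By (10), $\hat v\equiv(v+\beta\mathbf 1)/(1+\beta)$. Therefore

$$\mathbf 1-\hat v\equiv\frac{\mathbf 1-v}{1+\beta}.$$

This is a positive multiple of $\mathbf 1-v$, so the same $\lambda$ attains the maximum in (2) at $\hat v$. Thus $H(\hat v)=T-\sum_jz_j''u_j\omega_j$, and completing the square gives

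$$\tfrac12\sum_jz_j''u_j^2+H(\hat v)+\sum_jz_j''=L(z'',\lambda)+\tfrac12\sum_jz_j''(u_j-\omega_j)^2.\tag{12}$$

*Step 5. The total cost.* The sums over the sets $R_p$ have not changed, so

$$L(z'',\lambda)=\psi(z)-\frac\gamma2+\sum_X(z_j''-z_j)\le\psi(z)+\frac{3\kappa}2.$$

Also $u_j-\omega_j=-(\beta\omega_j+a_j)/(1+\beta)$ and $\sum_jz_j''\omega_j^2=S+\gamma\le2T$. By (11), the last term of (12) is at most

$$\frac12\Big(\frac54\Big)^2\big(|\beta|\sqrt{2T}+\kappa\big)^2\le\frac\tau5.$$

Finally apply (3) to $z''$ and $u$, and use (9) and (12):

$$\Psi\le\psi(z)+\frac{3\kappa}2+\frac\tau5+e+\delta\le\psi(z)+e+\tau\le\psi(z)+e+\frac\varepsilon2.$$

This proves the lemma. □
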